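\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Nb}{\mathcal{N}}

\title{Who Should Be Served Next? Minimizing the Spread of Infection in Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Newman and Pender, each customer of a queue is infectious with probability $p$, and a susceptible customer is infected by overlapping with an infectious one for more than $\ell$ units of time. We find the order of service that minimizes infection: serve the oldest customer who has been present for at most $\ell$, and if there is none, serve the newest. For any arrival times and exit epochs, this rule minimizes both the expected number infected and the expected number of transmissions, for every $p$. This covers the preemptive $G/M/1$ queue, and the waiting room of the $G/GI/c$ queue under non-idling, non-preemptive disciplines that do not know service times. For the $M/M/1$ queue with service rate $\mu$ we compute both minima. As the load tends to one, the infection probability tends to $1$ under first-come, first-served and to $1/(1+\mu\ell)$ under the optimal rule. For hidden random thresholds $\ell\xi$ with $\Pb(\xi\le x)\sim ax^k$ near zero and $k>1$, we prove that the same rule with a window of order $\ell^{k/(k+1)}$ is asymptotically optimal in the $M/M/c$ queue as $\ell\to\infty$ with spare capacity $O(\ell^{-k/(k+1)})$, and we find the minimum with its exact constant. When risk is instead a concave function of cumulative exposure, last-come, first-served is the best order and first-come, first-served is the worst.
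\end{abstract}

\section{Introduction}

People who wait together can infect one another. A recent line of work measures this risk through \emph{overlap times}, the lengths of time for which two customers are both present \cite{kang,palomo-inf,palomo-max}. Kang et al.\ \cite{kang} use overlaps to define a reproduction number for a service facility. Newman and Pender \cite{np} allow any proportion $p$ of infectious customers, and let a transmission occur when an overlap exceeds a threshold $\ell$. They study the probability $\Pb(I)$ that a susceptible customer is infected, and the number $N_I$ of customers infected by one infectious customer. For the first-come, first-served (FCFS) $M/M/1$ queue, with $\rho=\lambda/\mu$ and $q=e^{-(\mu-\lambda)\ell}$, they prove
\begin{equation}\label{eq:fcfs}
\Pb(I)=\frac{2\rho p}{1-\rho+2\rho p}\,q,\qquad \E[N_I]=(1-p)\frac{2\rho q}{1-\rho}.
\end{equation}

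The purpose of such formulas is to help design safer systems. Turning customers away or adding capacity is costly. Changing the order of service requires neither, and it leaves the queue length process unchanged. In particular it does not change the total overlap of all pairs, so a risk measure based on the number of pairs present, as in \cite{perlman}, cannot detect it. It does change how the total overlap is divided among the pairs, and this has a large effect on infection.

In this paper we find the best order of service. As an example, take $\mu=1$, $\ell=15$, $\rho=0.95$ and $p=0.1$. Under FCFS, $37.4\%$ of the susceptible customers are infected. Under the optimal preemptive discipline the figure is $3.6\%$, with the same mean sojourn time.

\subsection{Contributions of the paper}
Throughout, the manager does not know who is infectious. We answer four questions.
\begin{itemize}
\item \emph{Which order of service is safest for a fixed threshold?} The window rule of Section~\ref{sec:rule} minimizes every nondecreasing concave cost of the customers' numbers of contacts. This holds for every list of arrival times and exit epochs, even against schedules that know the future (Theorem~\ref{thm:main}).
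\item \emph{How much infection is unavoidable?} For the preemptive $M/M/1$ queue we give the least values of $\Pb(I)$ and $\E[N_I]$ in closed form (Theorem~\ref{thm:mm1}). For instance, the denominator $1-\rho$ in the formula for $\E[N_I]$ becomes $1-\rho q$.
\item \emph{What if each customer has a hidden random threshold?} Suppose the thresholds have scale $\ell$ and their distribution function vanishes to order $k>1$ at zero. In the $M/M/c$ queue with $\ell\to\infty$ and $1-\rho=O(\ell^{-k/(k+1)})$, the least infection probability has order $\ell^{-k/(k+1)}$. A non-preemptive window rule attains it with the exact constant (Theorem~\ref{thm:random}).
\item \emph{What if exposure accumulates over all infectious customers?} For a concave response and given exit epochs, last-come, first-served (LCFS) is best and FCFS is worst, for every $p$ (Theorem~\ref{thm:concave}).
\end{itemize}

\subsection{Comparison to prior work}
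\subsubsection{Infection in queues}
Newman and Pender \cite{np} treat FCFS only, and they propose cumulative exposure as a direction for further work. Kang et al.\ \cite{kang} evaluate several interventions, including class priorities. They observe that with exponential thresholds it is preferable to serve new arrivals first, and they caution that other dose-response models may behave differently. Theorem~\ref{thm:concave} is a general form of their observation. Theorems~\ref{thm:main}, \ref{thm:mm1} and~\ref{thm:random} concern responses that are not concave, for which we know of no earlier optimality result.

\subsubsection{Scheduling with deadlines}
Serving the oldest customer who has not missed a deadline is a known way to minimize the number of late customers; see Panwar, Towsley and Wolf \cite{ptw} and Legros \cite{legros}. The resulting late fraction goes back to Barrer \cite{barrer}. Exchange arguments also show that FCFS and LCFS are extremal for convex costs of delay \cite{kingman,vasicek,egp}. Our rule combines these two ideas, and we also argue by exchange. In those works the cost of a customer depends on that customer's own delay. Here it depends on the stays of all the others, so each exchange has to control the whole contact graph.

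\subsubsection{Heavy traffic control}
The conversion of convex delay costs into holding costs appears in van Mieghem \cite{vm}, and convex-concave delay costs are studied by Ata and Olsen \cite{ao}. The test function in Lemma~\ref{lem:V} is the standard one for average-cost singular control \cite{taksar}. Our contribution in Section~\ref{sec:random} is to reduce the infection problem to such a control problem, uniformly over all disciplines.

\subsection{Notation of the paper}
Customer $i$ arrives at $A_i$, leaves at $D_i$ and stays for $T_i=D_i-A_i$. Customers are numbered in order of arrival, and ``oldest'' and ``newest'' refer to this numbering. The overlap of $i$ and $j$ is
\[
O_{ij}=\big(\min(D_i,D_j)-\max(A_i,A_j)\big)^+ .
\]
Two distinct customers are \emph{contacts} if $O_{ij}>\ell$, and $K_i$ is the number of contacts of $i$. We write $x\wedge y=\min(x,y)$.

\subsection{Organization of paper}
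Section~\ref{sec:model} describes the model. Section~\ref{sec:fixed} proves optimality for a fixed threshold, and Section~\ref{sec:mm1} computes the optimum in the $M/M/1$ queue. Section~\ref{sec:random} treats random thresholds, Section~\ref{sec:concave} treats cumulative exposure, and Section~\ref{sec:conclusion} concludes.

\section{Stochastic Infection Model}\label{sec:model}

Each customer is infectious with probability $p\in(0,1)$ and susceptible otherwise. These labels are independent of each other and of all arrivals, services and scheduling decisions. A susceptible customer is infected if at least one of their contacts is infectious. As in \cite{np}, newly infected customers do not transmit during their visit. Given all arrival and exit times, a susceptible customer $i$ is therefore infected with probability
\[
P_i=1-(1-p)^{K_i},
\]
and an infectious customer $i$ transmits to $(1-p)K_i$ customers on average.

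\subsection{Schedules and queues}
Let $t_1\le t_2\le\cdots$ be a list of \emph{exit epochs}. A \emph{schedule} assigns an epoch $D_i\ge A_i$ to each customer $i$, and uses each entry of the list at most once. Two families of queues fit this description.
\begin{itemize}
\item[(Q1)] \emph{The preemptive $G/M/1$ queue.} Exposure lasts until departure. The epochs form a Poisson process of rate $\mu$ that is independent of the arrivals, and at each epoch the customer in service, if any, leaves. Every discipline produces a schedule on these epochs, including disciplines that idle.
\item[(Q2)] \emph{The waiting room of the $G/GI/c$ queue.} Exposure lasts until service begins, as in a clinic with separate consulting rooms. Service times are i.i.d.\ and independent of the arrivals. Disciplines are non-idling and non-preemptive. If we give the $r$th service time to the $r$th customer to enter service, then the times at which services begin do not depend on the discipline. These times are the epochs.
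\end{itemize}
The arrival process is arbitrary in both cases. A \emph{discipline} always serves every customer eventually, and it bases its decisions on the observed past and on independent randomization. In particular, it does not know service times in advance.

For Poisson arrivals of rate $\lambda$ to an initially empty system, we define
\begin{equation}\label{eq:longrun}
\Pb(I)=\liminf_{t\to\infty}\frac1{\lambda t}\,\E\sum_{i:A_i\le t}P_i ,
\end{equation}
and we define $\E[N_I]$ in the same way with $(1-p)K_i$ in place of $P_i$. For FCFS, LCFS and the rule below, a stable system regenerates when it empties, and these are the usual steady-state quantities.

\subsection{The window rule}\label{sec:rule}
Fix $w\ge0$. A customer $i$ who is present at time $t$ is \emph{fresh} if $t\le A_i+w$ and \emph{overdue} otherwise. The \emph{window rule with window $w$} is the following.
\begin{quote}
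Give each epoch to the oldest fresh customer. If no customer is fresh, give it to the newest overdue customer. Leave it unused only if nobody is present.
\end{quote}
The rule needs only the arrival times of the customers present, so it is a discipline in both (Q1) and (Q2).

\section{The Optimal Discipline for a Fixed Threshold}\label{sec:fixed}

In this section the arrival times and epochs are deterministic, there are finitely many customers, and $w=\ell\ge0$. Let $f$ be a nondecreasing concave function on $\{0,1,2,\dots\}$. The \emph{cost} of a schedule is $\sum_i f(K_i)$.

Put $m_i=A_i+\ell$ and $J_i=[m_i,D_i)$, which is empty if $D_i\le m_i$. Then $i$ and $j$ are contacts if and only if $J_i\cap J_j\neq\emptyset$. We first show that the earliest deviation from the window rule can be repaired.

\begin{lemma}\label{lem:exchange}
Suppose a schedule agrees with the window rule at the first $r-1$ epochs. Then there is a schedule that agrees with it at the first $r$ epochs, whose cost is no larger, and whose last used epoch is no further along the list.
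\end{lemma}

\begin{proof}
Let $t=t_r$. The same customers are present at this epoch under the schedule and under the rule. Suppose the two disagree. Then the rule selects some customer $y$, to whom the schedule gives a later entry of the list, at a time $u\ge t$. If the schedule leaves epoch $r$ unused, we move $y$ to it. This shrinks $J_y$ and creates no contact.

Otherwise the schedule selects a customer $x\ne y$, and we exchange the epochs of $x$ and $y$. This is feasible because both have arrived by time $t$. Let $\Nb_x$ and $\Nb_y$ be their sets of contacts outside $\{x,y\}$, and let primes denote quantities after the exchange. We claim that the indicator $e$ that $x$ and $y$ are contacts is unchanged, and that
\begin{equation}\label{eq:sets}
\Nb_x'\subseteq\Nb_x\cup\Nb_y,\qquad \Nb_y'\subseteq\Nb_x\cap\Nb_y .
\end{equation}

\emph{Case 1: $x$ and $y$ are both fresh.} Then $t\le m_y\le m_x$. Hence $J_x=J_y'=\emptyset$ and $J_x'=[m_x,u)\subseteq J_y$. The claim holds with $e=0$.

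\emph{Case 2: $y$ is fresh and $x$ is overdue.} Then $m_x<t\le m_y$. The intervals $J_x=[m_x,t)$ and $J_y=[m_y,u)$ are disjoint and $J_y'=\emptyset$. So $e=0$ before and after, and $\Nb_y'=\emptyset$. Now let $z\in\Nb_x'$. Since $J_x'=[m_x,u)$, we have $\max(m_x,m_z)<\min(u,D_z)$. If $m_z<t$, then $J_z$ meets $J_x$. If $m_z\ge t$, then $D_z>t$, so at epoch $r$ customer $z$ is either fresh or yet to arrive. As $y$ is the oldest fresh customer, $m_z\ge m_y$ in both situations. Thus $m_z\in J_z\cap J_y$.

\emph{Case 3: $y$ is overdue.} Then nobody is fresh and $y$ is the newest customer present, so $m_x\le m_y<t\le u$. We have $e=1$ before and after. Also $J_x'=J_x\cup J_y$ and $J_y'=J_x\cap J_y$, which gives \eqref{eq:sets}.

By \eqref{eq:sets}, the number of contacts of a customer outside $\{x,y\}$ does not increase. For $x$ and $y$, monotonicity and then concavity give
\begin{align*}
f(K_x')+f(K_y')&\le f(e+|\Nb_x\cup\Nb_y|)+f(e+|\Nb_x\cap\Nb_y|)\\
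&\le f(e+|\Nb_x|)+f(e+|\Nb_y|)=f(K_x)+f(K_y).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:main}
Take any finite list of arrival times and any list of exit epochs that admits a schedule. Let $K_i^*$ be the numbers of contacts under the window rule with window $\ell$. Then, for every schedule and every nondecreasing concave $f$,
\[
\sum_i f(K_i^*)\le\sum_i f(K_i).
\]
In particular, for every $p$ the window rule minimizes both the expected number of infected customers and the expected number of transmissions.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:exchange} for $r=1,2,\dots$, up to the last epoch that the given schedule uses. The result is the schedule of the window rule. The two expectations are the costs for $f(K)=(1-p)(1-(1-p)^K)$ and $f(K)=p(1-p)K$.
\end{proof}

The theorem holds on each sample path, so it applies to time-varying, dependent and batch arrivals.

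\begin{corollary}\label{cor:queues}
Consider finitely many customers with an arbitrary arrival process.
\begin{itemize}
\item[(a)] In \emph{(Q1)} and \emph{(Q2)}, the window rule with window $\ell$ minimizes the expected cost.
\item[(b)] In the queue of \emph{(Q2)}, suppose that exposure continues during service and that service times lie in $[s_1,s_2]$ with $s_2\le\ell$. Then the expected cost of the window rule with window $\ell-s_2$ is at most the least expected cost attainable for the threshold $\ell-(s_2-s_1)$. In particular, this rule is optimal when service times are constant.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows by taking expectations. For (b), a total overlap above $\ell$ implies a waiting room overlap above $\ell-s_2$. This in turn implies a total overlap above $\ell-s_2+s_1$. Apply (a) with the threshold $\ell-s_2$.
\end{proof}

\section{The Least Possible Infection in the $M/M/1$ Queue}\label{sec:mm1}

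We now analyze the window rule in (Q1) with Poisson arrivals of rate $\lambda<\mu$ and window $w>0$. Put $\rho=\lambda/\mu$, $\delta=\mu-\lambda$, $q=e^{-\delta w}$ and
\begin{equation}\label{eq:constants}
\pi=\frac{(1-\rho)q}{1-\rho q},\qquad \alpha=\frac{1-\rho}{1-\rho^2q},\qquad \beta=\rho q\alpha .
\end{equation}
These constants satisfy $1-\alpha=\rho(1-\beta)$.

\subsection{The fresh customers}
The fresh customers form a FCFS queue with impatience, which the overdue customers do not affect. The first lemma is classical \cite{barrer}, and we include a short verification.

\begin{lemma}\label{lem:fresh}
In steady state, the stay $T$ has density $\delta e^{-\delta x}/(1-\rho q)$ on $(0,w)$, and $\Pb(T>w)=\pi$.
\end{lemma}

\begin{proof}
The variables $Y_i=T_i\wedge w$ satisfy $Y_i=((Y_{i-1}-\tau_i)^++S_i)\wedge w$, where $\tau_i$ and $S_i$ are independent exponentials with rates $\lambda$ and $\mu$. This chain regenerates whenever $\tau_i>w$, so it has a unique stationary law. Suppose that $\Pb(Y>x)=(e^{-\delta x}-\rho q)/(1-\rho q)$ for $0\le x<w$. Then, for $0\le y\le x<w$,
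\begin{align*}
\Pb(Y-\tau>y)&=\int_0^{w-y}\lambda e^{-\lambda s}\,\Pb(Y>y+s)\,ds=\frac{\rho(e^{-\delta y}-q)}{1-\rho q},\\
\Pb\big((Y-\tau)^++S>x\big)&=e^{-\mu x}+\int_0^x\mu e^{-\mu(x-y)}\,\frac{\rho(e^{-\delta y}-q)}{1-\rho q}\,dy=\frac{e^{-\delta x}-\rho q}{1-\rho q}.
\end{align*}
So this law is the stationary one, and both claims follow.
\end{proof}

Record the sign $+$ whenever a customer becomes overdue, and the sign $-$ whenever an epoch finds no fresh customer. The overdue customers form a stack. Each $+$ puts a customer on top, and each $-$ removes the top customer if there is one. When $w=\ell$, two customers are contacts exactly when they are in the stack together. The signs therefore determine all contacts.

\begin{lemma}\label{lem:signs}
The signs form a Markov chain, which moves from $+$ to $-$ with probability $\alpha$ and from $-$ to $+$ with probability $\beta$.
\end{lemma}

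\begin{proof}
Let $H(t)$ be the time for which the oldest fresh customer has been present, with $H(t)=\partial$ if nobody is fresh. Reveal the inter-arrival time that follows a customer only when that customer stops being fresh. This shows that $H$ is a Markov process. It increases at unit speed, and it jumps at each epoch and on reaching $w$. A jump from $x$ leads to $x-\tau$ for an independent exponential $\tau$ of rate $\lambda$, or to $\partial$ if $\tau>x$. From $\partial$ it moves to $0$ at rate $\lambda$. A sign $+$ is a jump from $w$, and a sign $-$ is an epoch in state $\partial$. By the strong Markov property, the signs form a Markov chain. Call its two switching probabilities $\hat\alpha$ and $\hat\beta$.

Let $h(x)$ be the probability that the next sign is $+$ when $H=x$. Let $g(x)$ be the same probability just after a jump from $x$. Then
\[
h(x)=e^{-\mu(w-x)}+\int_x^w\mu e^{-\mu(y-x)}g(y)\,dy,\qquad
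g(x)=e^{-\lambda x}\hat\beta+\int_0^x\lambda e^{-\lambda(x-y)}h(y)\,dy .
\]
Hence $h'=\mu(h-g)$ and $g'=\lambda(h-g)$, so $e^{-\delta x}(h-g)$ and $\rho h-g$ are constant. The boundary values are
\[
h(w)=1,\qquad g(w)=1-\hat\alpha,\qquad g(0)=\hat\beta=\frac{\lambda}{\lambda+\mu}h(0).
\]
Evaluating the two constants at $0$ and at $w$ gives $\hat\beta/\rho=q\hat\alpha$ and $\rho\hat\beta=\rho-1+\hat\alpha$. The solution is $\hat\alpha=\alpha$, $\hat\beta=\beta$.
\end{proof}

\subsection{The overdue customers}
Tag a customer who becomes overdue. Let $K_{ua}$ be the number of customers already in the stack, and let $K_{aa}$ be the number who join it before the tagged customer leaves.

\begin{lemma}\label{lem:stack}
In steady state, $K_{ua}$ and $K_{aa}$ are independent, and $\Pb(K_{ua}=j)=(1-\rho)\rho^j$ for $j\ge0$. For $0\le z<1$,
\[
\chi(z):=\E\big[z^{K_{aa}}\big]=\frac{2\alpha}{d(z)+\sqrt{d(z)^2-4\alpha\beta z}},\qquad d(z)=1-(1-\alpha-\beta)z .
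\]
\end{lemma}

\begin{proof}
A sign and the height of the stack just after it form an irreducible Markov chain. Give weight $x_j$ to the state $(+,j+1)$ and weight $y_j$ to the state $(-,j)$, for $j\ge0$. With $x_{-1}=0$, the balance equations are
\[
x_j=(1-\alpha)x_{j-1}+\beta y_j,\qquad y_j=\alpha x_j+(1-\beta)\big(y_{j+1}+y_0\ind_{\{j=0\}}\big).
\]
Since $1-\alpha=\rho(1-\beta)$, they are solved by $x_j=\rho^j$, $y_0=1/\beta$, and $y_j=\rho^j$ for $j\ge1$. These weights are summable, which gives the law of $K_{ua}$. The variable $K_{aa}$ depends only on later signs, so it is independent of $K_{ua}$.

Let $\chi_-$ be the generating function of the number of further $+$ signs before the tagged customer leaves, when that customer is on top and the last sign was $-$. If the next sign is $+$, a new customer joins. That customer is eventually removed by a sign $-$, which returns the tagged customer to the top. Therefore
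\[
\chi=\alpha+(1-\alpha)z\chi\chi_-,\qquad \chi_-=1-\beta+\beta z\chi\chi_- .
\]
Eliminating $\chi_-$ gives $\beta z\chi^2-d(z)\chi+\alpha=0$. The left side is positive at $\chi=0$ and equals $(1-\alpha)(z-1)<0$ at $\chi=1$. Its only root in $[0,1]$ is the stated one.
\end{proof}

\subsection{Calculating the minimum}

\begin{theorem}\label{thm:mm1}
In the $M/M/1$ queue with $\rho<1$, take $w=\ell>0$ in \eqref{eq:constants}. Over all disciplines, with preemption and idling allowed,
\begin{equation}\label{eq:min}
\min\Pb(I)=\frac{(1-\rho)q}{1-\rho q}\left(1-\frac{(1-\rho)\,\chi(1-p)}{1-\rho+\rho p}\right),\qquad
\min\E[N_I]=(1-p)\frac{2\rho q}{1-\rho q}.
\end{equation}
The window rule attains both minima. As $\rho\uparrow1$ with $\mu$, $\ell$ and $p$ fixed,
\[
\min\Pb(I)\longrightarrow\frac1{1+\mu\ell}.
\]
\end{theorem}

\begin{proof}
Let $K^*$ be the steady-state number of contacts under the window rule. By Lemmas~\ref{lem:fresh} and~\ref{lem:stack},
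\[
\E\big[z^{K^*}\big]=1-\pi+\pi\,\frac{1-\rho}{1-\rho z}\,\chi(z).
\]
Taking $z=1-p$ gives the first value in \eqref{eq:min}. In a busy period, each pair of contacts is counted once by a variable $K_{ua}$ and once by a variable $K_{aa}$. So $\E[K_{aa}]=\E[K_{ua}]$ and $\E[K^*]=2\pi\rho/(1-\rho)$, which gives the second value.

Now run any other discipline on the same arrivals and epochs, and let $f\ge0$ be nondecreasing and concave. Consider the customers of those busy periods of the window rule that have ended by time $t$. Deleting all later customers leaves their contacts under the window rule unchanged, and can only remove contacts under the other discipline. Theorem~\ref{thm:main} and the renewal-reward theorem thus give
\[
\liminf_{t\to\infty}\frac1{\lambda t}\sum_{i:A_i\le t}f(K_i)\ge\E[f(K^*)]\quad\text{almost surely}.
\]
Fatou's lemma then proves minimality. Finally, $0\le\chi\le1$ gives
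\begin{equation}\label{eq:sandwich}
\frac{\rho p}{1-\rho+\rho p}\,\pi\le\min\Pb(I)\le\pi ,
\end{equation}
and $\pi\to1/(1+\mu\ell)$ as $\rho\uparrow1$.
\end{proof}

By \eqref{eq:fcfs}, the FCFS infection probability tends to $1$ in the same limit. The optimal rule also multiplies $\E[N_I]$ by exactly $(1-\rho)/(1-\rho q)$. So in heavy traffic both measures improve by the factor $1+\mu\ell$, where $\mu\ell$ is the mean number of services that fit into one threshold.

\begin{remark}[Many servers]
While the waiting room of an $M/M/c$ queue is occupied, it evolves as a busy period of (Q1) with service rate $c\mu$. Hence, under the window rule, Lemmas~\ref{lem:fresh}--\ref{lem:stack} with $c\mu$ in place of $\mu$ describe the customers who have to wait. The minima for (Q2) are then \eqref{eq:min} multiplied by the Erlang probability of waiting.
\end{remark}

\subsection{Numerical results}
Table~\ref{tab:values} evaluates \eqref{eq:fcfs} and \eqref{eq:min}.

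\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\rho$ & $\Pb(I)$, FCFS & $\Pb(I)$, optimal & $\E[N_I]$, FCFS & $\E[N_I]$, optimal & $\pi$\\\hline
.75 & .0088 & .0024 & .127 & .032 & .0060\\
.90 & .143 & .0198 & 3.61 & .452 & .0279\\
.95 & .374 & .0363 & 16.2 & 1.47 & .0428\\
.99 & .819 & .0564 & 153 & 10.4 & .0582\\\hline
\end{tabular}
\caption{The $M/M/1$ queue with $\mu=1$, $\ell=15$ and $p=0.1$.}\label{tab:values}
\end{table}

The gain has a price in fairness. The mean stay is still $1/(\mu-\lambda)$, so Lemma~\ref{lem:fresh} gives $\E[T\mid T>\ell]=(1+\mu\ell)/(\mu-\lambda)$. The small fraction $\pi$ of overdue customers bears long waits and all of the infection risk. A manager who rejects this can still use \eqref{eq:min} as the exact benchmark for fairer disciplines.

\section{Random Infection Thresholds}\label{sec:random}

The rule above uses the exact value of $\ell$. Following \cite{np}, we now give each susceptible customer $i$ a personal threshold $\Theta_i=\ell\xi_i$. That customer is infected if $O_{ij}>\Theta_i$ for some infectious $j$. The $\xi_i$ are i.i.d., independent of everything else, and hidden from the manager. The probability $P_i$ in \eqref{eq:longrun} is now averaged over $\Theta_i$ as well. We assume that
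\begin{equation}\label{eq:F}
F(x):=\Pb(\xi\le x)\sim ax^k\quad\text{as }x\downarrow0,\qquad a>0,\quad k>1 .
\end{equation}
This includes gamma and Weibull thresholds of shape $k>1$. For example, the threshold is Erlang if infection requires $k$ hits of a Poisson process.

We work in the $M/M/c$ queue, with exposure lasting until departure. Disciplines may preempt and idle. We fix $c$ and $p$, and choose the time unit so that $c\mu=1$ and $\lambda=\rho$. We let $\ell\to\infty$, and let $\rho<1$ vary so that
\begin{equation}\label{eq:regime}
n(1-\rho)\to\gamma\in[0,\infty),\qquad\text{where } n=(\ell^k/a)^{1/(k+1)} .
\end{equation}
Since $k>1$, we have $n/\ell\to0$ and $\ell/n^2\to0$. In this section $o(1)$ refers to this limit, and it is uniform in time and over disciplines.

\subsection{The limiting cost}
The limiting cost of a window of length $yn$ will turn out to be $\Psi(y)/n$, where
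\[
\Psi(y)=\frac{\int_0^yx^ke^{-\gamma x}\,dx+e^{-\gamma y}}{\int_0^ye^{-\gamma x}\,dx}.
\]

\begin{lemma}\label{lem:V}
The function $\Psi$ attains its minimum $v>0$ at some $b\in(0,\infty)$. There is an even $C^2$ function $V$, with $V'$ and $V''$ bounded and uniformly continuous, such that
\[
V'(x)\le1\quad\text{and}\quad V''(x)-\gamma V'(x)=v-(x\wedge b)^k\qquad\text{for all }x\ge0 .
\]
\end{lemma}

\begin{proof}
We have $\Psi(0+)=\infty$. The derivative $\Psi'(y)$ has the sign of $y^k-\gamma-\Psi(y)$. This is positive for large $y$, because $\Psi$ is bounded at infinity if $\gamma>0$, and $\Psi(y)=y^k/(k+1)+1/y$ if $\gamma=0$. So a minimizer $b$ exists, and $b^k=\gamma+v$. Define
\[
u(x)=e^{\gamma x}\int_0^x(v-y^k)e^{-\gamma y}\,dy\quad\text{for }0\le x\le b,\qquad u(x)=1\quad\text{for }x>b .
\]
The inequality $v\le\Psi(x)$ says that $u(x)\le1$, with equality at $b$. Moreover $u(0)=0$, and $u'=\gamma u+v-x^k$ on $[0,b]$, so $u'(b-)=0$. The function $V(x)=\int_0^{|x|}u(y)\,dy$ has all the stated properties.
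\end{proof}

\subsection{From overlaps to individual stays}
A long stay causes infection only if an infectious customer shares it. The next lemma shows that no schedule can keep many long stays apart.

\begin{lemma}\label{lem:clique}
Let $\eta>0$ and $G(s)=\Pb((1+\eta)\Theta<s)$. For every schedule and every $t>0$,
\[
\sum_{i:A_i\le t}P_i\ \ge\ \sum_{i:A_i\le t}G(T_i)-\frac1p\left(\frac{t\,\E[1/\xi]}{\eta\ell}+1\right).
\]
\end{lemma}

\begin{proof}
Note that $\E[1/\xi]<\infty$ by \eqref{eq:F}. First let all thresholds equal $\theta>0$. Cut $[0,t]$ into at most $t/(\eta\theta)+1$ cells of length at most $\eta\theta$. Suppose that $m$ customers arrive in a given cell and stay longer than $(1+\eta)\theta$. Any two of them overlap for more than $\theta$. Their probabilities of escaping infection therefore sum to at most $m(1-p)^{m-1}\le1/p$. Sum over the cells, and then integrate $\theta$ against the law of $\Theta$.
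\end{proof}

We next split $G$ into a convex cost and a penalty for very long stays. Let $\Phi(x)=x^k$ on $[0,b]$, continued along its tangent line for $x>b$.

\begin{lemma}\label{lem:minorant}
For each $\varepsilon\in(0,1)$ there are $\eta>0$ and $C<\infty$ such that, with $L=C\ell$ and for all large $\ell$,
\[
G(s)\ge(1-\varepsilon)\left[\frac1n\Phi\Big(\frac{s\wedge L}{n}\Big)+\ind_{\{s>L\}}\right]\qquad\text{for all }s\ge0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:F}, there are $\eta,x_0>0$ such that $G(s)\ge(1-\varepsilon)a(s/\ell)^k$ for $s\le x_0\ell$. This settles such $s$, because $a(s/\ell)^k=(s/n)^k/n$ and $\Phi(x)\le x^k$. Choose $C>x_0$ with $G(C\ell)\ge1-\varepsilon/2$. The numbers $G(x_0\ell)>0$ and $G(C\ell)$ do not depend on $\ell$, whereas $\Phi(L/n)/n\le kb^{k-1}L/n^2\to0$. Since $G$ is nondecreasing, the claim follows for $x_0\ell<s\le L$ and for $s>L$.
\end{proof}

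\subsection{A lower bound for every discipline}
The main step is to show that a discipline must either hold many recent arrivals or let customers stay beyond $L$.

\begin{lemma}\label{lem:control}
Fix $C>0$ and let $L=C\ell$. For every discipline,
\[
\liminf_{t\to\infty}\frac1t\,\E\sum_{i:A_i\le t}\left[\Phi\Big(\frac{T_i\wedge L}{n}\Big)+n\ind_{\{T_i>L\}}\right]\ge v-o(1).
\]
\end{lemma}

\begin{proof}
Merge the exponential clocks of the $c$ servers into a Poisson process of epochs with rate $1$. Every departure occurs at an epoch, and each epoch gives at most one departure. Call customer $i$ \emph{recent} at time $s$ if $A_i\le s<A_i+(T_i\wedge L)$. Let $R(t)$ count the customers with $T_i>L$ and $A_i+L\le t$. This process is determined by the past.

Define a counter $Z$ with $Z(0)=0$. It increases by one at each arrival, and it is replaced by $(Z-1)^+$ at each epoch and at each jump of $R$. Almost surely these events occur at distinct times. By induction over them, $Z(s)$ is at most the number of recent customers. Put $x(s)=(Z(s)/n)\wedge b$.

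\emph{Step 1: the convex cost dominates a holding cost.} Let $X(s)$ be the number of arrivals minus the number of epochs in $[0,s]$, and let
\[
\Delta(s)=1+\sup_{(s-L)^+\le u\le s}\big(X(s)-X(u)\big).
\]
The process $X$ has negative drift and variance at most $2$ per unit time. Doob's inequality, applied to its reversed increments, gives $\E[\Delta(s)]\le1+2\sqrt{2L}=o(n)$.

While $Z$ is positive, its increments are at most those of $X$. By considering the last zero of $Z$ in $[u,s]$, if there is one, we get $Z(s)-Z(u)\le\Delta(s)-1$ whenever $(s-L)^+\le u\le s$. Write $x_i=x(A_i-)$. Since $Z(A_i-)=Z(A_i)-1$, every customer $i$ who is recent at time $s$ satisfies
\begin{equation}\label{eq:slow}
x_i\ge\big(x(s)-\Delta(s)/n\big)^+ .
\end{equation}

Convexity gives $\Phi(y)\ge kx_i^{k-1}y-(k-1)x_i^k$ for all $y\ge0$. Customer $i$ is recent for a time $T_i\wedge L$, and at least $nx(s)$ customers are recent at time $s$. Using \eqref{eq:slow}, we obtain
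\begin{align*}
\sum_{i:A_i\le t}\Phi\Big(\frac{T_i\wedge L}{n}\Big)+(k-1)\sum_{i:A_i\le t}x_i^k
&\ge\int_0^t\frac kn\sum_{i\text{ recent at }s}x_i^{k-1}\,ds\\
&\ge\int_0^t\Big[kx(s)^k-\omega\big(\Delta(s)/n\big)\Big]ds,
\end{align*}
where $\omega(h)=\sup_{0\le x\le b}kx\big[x^{k-1}-((x-h)^+)^{k-1}\big]$. The function $\omega$ is bounded and tends to $0$ as $h\downarrow0$, so $\E[\omega(\Delta(s)/n)]=o(1)$. Since $x(s-)$ is predictable and arrivals are Poisson, $\E\sum_{A_i\le t}x_i^k=\lambda\,\E\int_0^tx(s)^k\,ds$. As $\lambda<1$, we conclude that
\begin{equation}\label{eq:step1}
\E\sum_{i:A_i\le t}\Phi\Big(\frac{T_i\wedge L}{n}\Big)\ge\E\int_0^tx(s)^k\,ds-o(1)\,t .
\end{equation}

\emph{Step 2: the holding cost and the penalty cannot both be small.} Let $U(z)=n^2V((z+\frac12)/n)$. Because $V$ is even, $U(-1)=U(0)$. So in every state $z\ge0$, including $z=0$, arrivals and epochs give $U(Z)$ the drift
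\begin{align*}
&\big[U(z+1)-2U(z)+U(z-1)\big]-(1-\rho)\big[U(z+1)-U(z)\big]\\
&\qquad=V''(z/n)-\gamma V'(z/n)+o(1)=v-\big((z/n)\wedge b\big)^k+o(1).
\end{align*}
The error is uniform in $z$, by Lemma~\ref{lem:V} and \eqref{eq:regime}. A jump of $R$ lowers $U(Z)$ by at most $n$, because $V'\le1$ on $[0,\infty)$. Compensating the two Poisson processes gives
\[
\E[U(Z(t))]-U(0)\ge(v-o(1))\,t-\E\int_0^tx(s)^k\,ds-n\,\E[R(t)] .
\]
The counter $Z$ is at most the length of an initially empty $M/M/1$ queue with load $\rho<1$, and $U$ grows linearly. For fixed $\ell$, the left side is therefore bounded in $t$. Hence
\[
\liminf_{t\to\infty}\frac1t\left(\E\int_0^tx(s)^k\,ds+n\,\E[R(t)]\right)\ge v-o(1).
\]
Combine this with \eqref{eq:step1} and with $R(t)\le\sum_{A_i\le t}\ind_{\{T_i>L\}}$.
\end{proof}

\subsection{The optimal infection probability}

\begin{theorem}\label{thm:random}
Consider the $M/M/c$ queue with exposure until departure, under \eqref{eq:F} and \eqref{eq:regime}. Over all disciplines, with preemption and idling allowed,
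\[
\inf\Pb(I)\sim\frac vn=v\,a^{1/(k+1)}\,\ell^{-k/(k+1)},\qquad v=\min_{y>0}\Psi(y)=\Psi(b).
\]
The non-preemptive discipline that selects waiting customers by the window rule with window $bn$ satisfies $\Pb(I)\sim v/n$. If $\gamma=0$, then $b=(1+1/k)^{1/(k+1)}$ and $v=b^k$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:clique}, \ref{lem:minorant} and~\ref{lem:control} show that, for every $\varepsilon\in(0,1)$,
\[
n\inf\Pb(I)\ge(1-\varepsilon)(v-o(1))-O(n/\ell).
\]
Since $n/\ell\to0$, this proves the lower bound.

For the upper bound, take $w=bn$, $\delta=1-\rho$ and $q=e^{-\delta w}$. A customer's stay is the waiting time plus an independent exponential service time $S$ of mean $c$. By the remark on many servers, a positive waiting time has the law in Lemma~\ref{lem:fresh} with service rate $1$. Infection requires the stay to exceed $\Theta$, so
\[
\Pb(I)\le\E\Big[F\Big(\frac S\ell\Big)\Big]+\frac{\delta}{1-\rho q}\left(\int_0^b\E\Big[nF\Big(\frac{ny+S}{\ell}\Big)\Big]e^{-\delta ny}\,dy+q\right).
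\]
By \eqref{eq:F}, $F(x)\le a'x^k$ for all $x\ge0$ and some constant $a'$. The first term is thus $O(\ell^{-k})=o(1/n)$. Also $nF((ny+S)/\ell)$ tends to $y^k$ and is at most $(a'/a)(b+S)^k$ for $n\ge1$. Finally, $q\to e^{-\gamma b}$ and
\[
\frac{1-\rho q}{n\delta}=\int_0^be^{-\delta ny}\,dy+\frac qn\longrightarrow\int_0^be^{-\gamma y}\,dy .
\]
Dominated convergence gives $\limsup n\,\Pb(I)\le\Psi(b)=v$. The values for $\gamma=0$ come from minimizing $y^k/(k+1)+1/y$.
\end{proof}

The best window is much shorter than a typical threshold. It balances the infection of unusually susceptible fresh customers against the fraction who become overdue. For comparison, when $c=1$ the FCFS probability is \eqref{eq:fcfs} with $q$ replaced by $\E[e^{-(1-\rho)\Theta}]$. If $(1-\rho)\ell\to0$, this probability tends to $1$, while the optimum tends to $0$.

\section{Cumulative Exposure}\label{sec:concave}

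We finally let exposure add up over different infectious customers. Let $M(s)$ be the number of infectious customers present at time $s$, and let $\psi\ge0$ be nondecreasing. The \emph{dose} of a susceptible customer $i$ is
\[
\Lambda_i=\int_{A_i}^{D_i}\psi(M(s))\,ds .
\]
For $\psi(m)=m$, this is the sum of the overlaps with all infectious customers. For $\psi(m)=m\wedge1$, it is the time spent with at least one of them.

\begin{remark}
Let $\psi(m)=m\wedge1$, and let infection occur when the dose exceeds the threshold. The dose lies between the largest infectious overlap and $T_i$. So our lower bounds remain valid, and so do the upper bounds that use only $T_i$. Hence Theorem~\ref{thm:random} holds unchanged in this model. For a fixed threshold in the $M/M/1$ queue, \eqref{eq:sandwich} shows that the window rule is optimal up to the factor $1+(1-\rho)/(\rho p)$.
\end{remark}

For a concave response, such as the exponential one, there is again an exact answer.

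\begin{theorem}\label{thm:concave}
Let $F:[0,\infty)\to[0,1]$ be concave, and let a susceptible customer $i$ be infected with probability $F(\Lambda_i)$. Take any $N$ arrival times and any $N$ exit epochs that admit a schedule. For every $p$ and $\psi$, LCFS minimizes and FCFS maximizes the expected number of infected customers over all schedules. The same holds for $\sum_{i\ne j}F(O_{ij})$.
\end{theorem}

\begin{proof}
Suppose that $A_x\le A_y\le D_x\le D_y$, and exchange the epochs of $x$ and $y$. We show that this does not increase either quantity. Call the original intervals $[A_x,A_y)$, $[A_y,D_x)$ and $[D_x,D_y)$ the left, middle and right pieces. We use the inequality
\begin{equation}\label{eq:concave}
F(h+h_1+h_2)+F(h)\le F(h+h_1)+F(h+h_2),\qquad h,h_1,h_2\ge0 .
\end{equation}
The overlap $O_{xy}$ is unchanged. For a third customer, apply \eqref{eq:concave} to the times $h_1,h,h_2$ that this customer spends in the three pieces. This handles $\sum F(O_{ij})$.

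For the number infected, condition on the labels of all other customers and on the number of infectious customers in $\{x,y\}$. If both are infectious, no dose changes. If neither is, only the doses of $x$ and $y$ change, and \eqref{eq:concave} applies with $h_1,h,h_2$ the doses received in the three pieces.

If exactly one is infectious, the two possibilities are equally likely. Consider first a third susceptible customer. Let $h$ be the dose this customer would receive if the infectious member of the pair were present only in the middle piece. Let $h_1,h_2\ge0$ be the increases caused by its presence in the left and right pieces. The two possible doses are $h+h_1$ and $h+h_2$ before the exchange, and $h+h_1+h_2$ and $h$ after it. The same description holds for the susceptible member of the pair. There $h$ is the dose in the middle piece, and $h_1,h_2$ are the doses in the outer pieces with the infectious member absent. In each case \eqref{eq:concave} applies.

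At the first epoch where a schedule differs from LCFS, an exchange of this form makes the two agree. At the first epoch where it differs from FCFS, the reverse of such an exchange does so. Repeating these steps proves the theorem.
\end{proof}

All non-idling disciplines in (Q1) or (Q2) use the same epochs, so the theorem applies to them. It also applies to the model of \cite{np} when the random threshold has a concave distribution function $F$ with $F(0)=0$. The expected number of transmissions is then $p(1-p)\sum_{i\ne j}F(O_{ij})$, and FCFS maximizes it.

\section{Conclusion}\label{sec:conclusion}

The safest order of service depends on the response to short exposures. For a fixed threshold, the window rule with window $\ell$ is optimal on every sample path. For random thresholds that vanish to order $k>1$, a window of order $\ell^{k/(k+1)}$ is asymptotically optimal in the heavily loaded $M/M/c$ queue. For a concave response to cumulative exposure, LCFS is the best order and FCFS is the worst.

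Several questions remain. We have not treated disciplines that know service times, which can also change the queue length. With random service times, no preemption and exposure during service, we have bounds and asymptotic results but not an exact optimum. It would also be useful to find the safest discipline when there is a limit on how often a customer may be overtaken.

\end{document}
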